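# Non-convex Distributionally Robust Optimization: How Many Passes Does Robustness Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) replaces the average loss by a worst-case reweighting, which can make the objective far stiffer than the individual losses. We ask how many extra forward and backward passes this costs when the losses are Lipschitz, smooth and non-convex. For every divergence with a smooth conjugate, we show that at high accuracy it costs only an absolute constant factor: the leading term is the $O(\Delta L\epsilon^{-2})$ of ordinary training, with no dependence on the penalty. For the conditional value-at-risk (CVaR) the complexity is $\Theta(\epsilon^{-7/3})$, improving the standard $\tilde O(\epsilon^{-3})$. For the Cressie–Read penalty of index $k\ge1$ the exponent is $\max\{2,\frac73-\frac4{3k}\}$, so the rate of ordinary training survives exactly up to $k=4$. All bounds are independent of the dimension and of the number of samples. The lower bounds hold for every deterministic algorithm.

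## 1 Introduction

A model trained on a distribution $P$ is often used on a different one. Penalized DRO guards against this by solving

$$\min_{x\in\mathbb R^d}\ \Psi(x):=\sup_Q\big\{\mathbb E_{\xi\sim Q}\,\ell(x;\xi)-\lambda\,\mathbb E_P\,\psi(dQ/dP)\big\}.\tag{1}$$

Jin et al. (2021) gave a non-asymptotic analysis of (1) for non-convex losses that are $G$-Lipschitz and $L$-smooth, assuming that the conjugate $\psi^*$ is $M$-smooth. In their bound the smoothness $L$ is inflated by the factor

$$\kappa:=1+\frac{MG^2}{\lambda L}.$$

This factor does not come from sampling. The curvature of $\Psi$ can really be of order $\kappa L$, and the standard bound for full-batch gradient descent is $O(\kappa\Delta L\epsilon^{-2})$, where $\Delta$ is the initial gap. Acceleration reduces $\kappa$ to $\sqrt\kappa$. For CVaR, where $M=\infty$, it gives $\tilde O(\epsilon^{-3})$.

We ask whether this stiffness has to be paid for at every step. We measure cost in *passes*. A forward pass returns the losses of the samples and their derivatives in one direction. A backward pass returns one weighted sum of their gradients, with weights chosen by the algorithm. These are the operations supplied by automatic differentiation, and by a distributed system that aggregates gradients.

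The answer rests on two consequences of making assumptions on *each sample's* loss. Lipschitz continuity confines the stiffness to few directions, and smoothness forces those directions to change slowly. An algorithm can therefore learn them and reuse them for about $G/\epsilon$ steps.

**Contributions.**

- If $\psi^*$ is $M$-smooth, the factor $\sqrt\kappa$ can be replaced by $1+(MG\epsilon/(\lambda L))^{1/3}$, which tends to one as $\epsilon\to0$ (Corollary 3.3).
- The same algorithm handles CVaR and the Cressie–Read penalties, and a rescaled version handles KL (Theorems 3.2 and 3.6).
- We prove matching lower bounds for deterministic algorithms (Theorem 3.4). For $\chi^2$, smoothed CVaR, CVaR and Cressie–Read with $k>2$, they are tight jointly in $\Delta,L,G,\lambda,\epsilon$ over an explicit range, without logarithmic gaps.

### 1.1 Related work

**Stochastic non-convex DRO.** Levy et al. (2020) treat convex losses. For non-convex losses, Jin et al. (2021) obtain $O(\epsilon^{-4})$ single-sample gradients, and variance reduction gives rates of order $\epsilon^{-3}$ (Qi et al., 2021; Z. Chen et al., 2023). These results count a different resource and are not comparable with ours.

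**Composite and minimax optimization.** Our oracle is the Jacobian-vector model of Drusvyatskiy and Paquette (2019), who obtain $\tilde O(\epsilon^{-3})$ for convex compositions; see also Thekumparampil et al. (2019). In the smooth case, accelerated proximal methods give $\tilde O(\sqrt\kappa\Delta L\epsilon^{-2})$ (Carmon et al., 2018). A square-root condition number is unavoidable for general nonconvex–strongly-concave problems (Li et al., 2021; Zhang et al., 2021), where only the operator norm of the coupling is controlled.

**Learning a matrix while optimizing.** The closest work is by Karmarkar, O'Carroll and Sidford (2025, 2026). They solve bilinear games with a fixed matrix in $\tilde O(\epsilon^{-2/3})$ products, using steps that either make progress or improve a low-rank model. They also reuse the model across subproblems and work in local norms. Our inner loop is a variant of their "smooth-until-proven-guilty" method, with the splitting of Tseng (2000) and updates in the style of Broyden (1965).

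Running such a solver afresh at each non-convex step would give the factor $\kappa^{1/3}$, and $\epsilon^{-8/3}$ for CVaR. We gain up to a further $(G/\epsilon)^{1/3}$ by tracking a moving Jacobian, and prove that this gain is optimal. The quasi-Newton bounds of Jiang et al. (2025) also track a moving matrix, but they need Lipschitz Hessians and depend on the dimension.

**Lower bounds.** We build on the zero-chains of Carmon et al. (2020, 2021), on the insertion of linear chains between non-convex links (Li et al., 2021; Zhang et al., 2021), and on two-sided resisting oracles as in Kornowski and Shamir (2025). Stick-breaking gates also appear in Q. Chen et al. (2026). The new difficulty is to renew the linear chains while every individual loss stays Lipschitz and smooth.

## 2 Preliminaries

### 2.1 Notations and assumptions

Let $P$ be a known distribution with finite support of any size. For functions of $\xi$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$. Write $\ell(x)=\ell(x;\cdot)$. The Jacobian $J(x):\mathbb R^d\to L^2(P)$ and its adjoint are

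$$(J(x)v)(\xi)=\langle\nabla\ell(x;\xi),v\rangle,\qquad J(x)^*q=\mathbb E[q(\xi)\nabla\ell(x;\xi)].$$

The Frobenius norm is $\|J(x)\|_F^2=\mathbb E\|\nabla\ell(x;\xi)\|^2$. We write $q\otimes y$ for the map $v\mapsto\langle y,v\rangle q$.

**Assumption 2.1.**

- Each $\ell(\cdot;\xi)$ is $G$-Lipschitz and $L$-smooth, and $\Psi(0)-\inf\Psi\le\Delta$.
- $\psi$ is closed, convex and non-negative, with $\psi(1)=0$ and $\psi=+\infty$ on $(-\infty,0)$.

**Definition 2.2 (Pass).** A pass takes $(x,v,q)$ and returns $\ell(x)$, $J(x)v$ and $J(x)^*q$. Algorithms access the losses only through passes. Other computation is not counted.

The function $\Psi+\frac L2\|\cdot\|^2$ is a supremum of convex functions. Hence $\hat x:=\arg\min_y\{\Psi(y)+L\|y-x\|^2\}$ is unique, and $2L(x-\hat x)\in\partial\Psi(\hat x)$.

**Definition 2.3 (Stationarity).** A point $x$ is *$\epsilon$-stationary* if $\partial\Psi(x)$ contains a vector of norm at most $\epsilon$. It is *$\epsilon$-nearly stationary* if $2L\|x-\hat x\|\le\epsilon$.

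The second notion is the usual Moreau-envelope criterion for non-smooth objectives. We assume $0<\epsilon\le G$ throughout.

### 2.2 Composite formulation of the DRO objective

Put $R(w)=\lambda\mathbb E\psi(w)$ if $\mathbb Ew=1$, and $R(w)=+\infty$ otherwise. Then

$$\Psi(x)=\rho(\ell(x)),\qquad \rho(u):=\max_w\{\langle w,u\rangle-R(w)\}.$$

Let $w(u)$ denote any maximizer. By the chain rule, $\partial\Psi(x)$ consists of the vectors $J(x)^*w(\ell(x))$. Since feasible weights are probability densities, the convex model $\Psi_x(s):=\rho(\ell(x)+J(x)s)$ satisfies

$$|\Psi(x+s)-\Psi_x(s)|\le\tfrac L2\|s\|^2.\tag{2}$$

**Definition 2.4 (Order).** The function $\psi$ has *order* $k\in[2,\infty)$ if, for some $c_\psi>0$ and all $a,b$ in its domain,

$$\tfrac12\psi(a)+\tfrac12\psi(b)-\psi\big(\tfrac{a+b}2\big)\ge\tfrac{c_\psi}2|a-b|^k.$$

In that case set $\mu(\theta)=(c_\psi\lambda)^{2/k}\theta^{1-2/k}$. It has *order* $\infty$ if its domain lies in $[0,1/\alpha]$, and then $\mu(\theta)=\alpha\theta/2$.

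If $\psi^*$ is $M$-smooth, then $\psi$ is $1/M$-strongly convex and has order 2 with $c_\psi=1/(4M)$. The Cressie–Read function $(t^k-kt+k-1)/(k(k-1))$ has order $k$ for $k\ge2$, by Clarkson's inequality. CVaR, whose $\psi$ is the indicator of $[0,1/\alpha]$, has order $\infty$.

**Lemma 2.5.** For all $u$, all $w\in\operatorname{dom}R$ and all $\theta>0$,

$$\mu(\theta)\|w-w(u)\|^2\le\rho(u)-\big(\langle w,u\rangle-R(w)\big)+\theta.\tag{3}$$

All proofs are in the appendices.

## 3 Analysis of the pass complexity

### 3.1 Structure of the stiffness

**Example 3.1.** Let $\xi$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, let $\ell(x;\xi)=G\langle\xi,x\rangle$, and take $\psi(t)=\frac12(t-1)^2$. Near the origin, $\Psi(x)=G^2\|x\|^2/(2\lambda d)$. Linear losses can thus produce curvature $G^2/\lambda$ in one direction, but spreading it over $d$ directions divides it by $d$.

In general, Assumption 2.1 gives

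$$\|J(x)\|_F\le G,\qquad\|J(x)-J(y)\|_F\le L\|x-y\|.\tag{4}$$

So $J(x)$ has at most $G^2/\delta^2$ singular values above $\delta$. Moreover, a step of length $\epsilon/L$ changes it by at most $\epsilon$.

### 3.2 Main results

Algorithm 1 approximately minimizes $\Psi_x$ over a small ball. It keeps a low-rank estimate $B$ of the Jacobian and corrects it only when a trial step exposes a large error.

> **Algorithm 1: Trust-region steps with a tracked Jacobian**
>
> **Input:** radius $r$, modulus $\mu$, integers $n,T_0$. Put $a=nL$, $b=n\mu/3$, $\delta=\sqrt{ab}$ and $x=0$.
>
> For $t=0,1,2,\dots$:
>
> 1. If $T_0$ divides $t$, set $B=0$.
> 2. Put $u=\ell(x)$, $J=J(x)$ and $(s,w)=(0,w(u))$.
> 3. Repeat until $n$ trials have been accepted, writing $E=J-B$:
>    - Compute the saddle point $(\tilde s,\tilde w)$ of
>    $$\min_{\|s'\|\le r}\max_{w'}\ \langle w',u+Bs'+Es\rangle+\langle E^*w,s'\rangle-R(w')+\tfrac a2\|s'-s\|^2-\tfrac b2\|w'-w\|^2,$$
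>    and put $y=\tilde s-s$, $q=\tilde w-w$.
>    - If $\|Ey\|>\delta\|y\|$, reject and add $(Ey)\otimes y/\|y\|^2$ to $B$.
>    - Otherwise, if $\|E^*q\|>\delta\|q\|$, reject and add $q\otimes(E^*q)/\|q\|^2$ to $B$.
>    - Otherwise accept and set $(s,w)=(\tilde s-E^*q/a,\ \tilde w+Ey/b)$.
> 4. Let $\bar s$ be the average of the accepted $\tilde s$. If $\Psi_x(0)-\Psi_x(\bar s)<Lr^2$, return $x$. Otherwise set $x=x+\bar s$.

The operators $J$ and $E$ are never formed. A trial uses one pass for $(Es,E^*w)$ and one for $(Ey,E^*q)$. Write $\mu_\epsilon:=\mu(\epsilon^2/L)$.

**Theorem 3.2.** Suppose Assumption 2.1 holds and $\psi$ has order $k\in[2,\infty]$. Take $r=\epsilon/(48L)$, $\mu=\mu(Lr^2)$, $n=\lceil(Gr/\mu)^{1/3}\rceil$ and $T_0=\lceil G/(Lr)\rceil$. Then Algorithm 1 returns an $(\epsilon/2)$-nearly stationary point after

$$O\left(\Big(\frac{\Delta L}{\epsilon^2}+\frac G\epsilon\Big)\Big(1+\Big(\frac{G\epsilon}{L\mu_\epsilon}\Big)^{1/3}\Big)\right)$$

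passes. The hidden constant is absolute.

In the setting of Jin et al. (2021), we can make the gradient itself small.

**Corollary 3.3.** If $\psi^*$ is $M$-smooth, a point with $\|\nabla\Psi(x)\|\le\epsilon$ can be found in

$$O\left(\Big(\frac{\Delta L}{\epsilon^2}+\frac G\epsilon\Big)\Big(1+\Big(\frac{MG\epsilon}{\lambda L}\Big)^{1/3}\Big)+\sqrt\kappa\log2\kappa\right)$$

passes. The rank of $B$ never exceeds $60\kappa$.

Once $\epsilon\le\lambda L/(MG)$, the penalty affects only an additive term that does not depend on $\epsilon$. The next theorem shows that the cube-root factor is necessary. It covers three cases:

- **(a)** $\psi^*$ is smooth and $\psi(1+t)=O(t^2)$ as $t\to0$. This includes $\chi^2$, KL-regularized CVaR and the smoothed CVaR of Jin et al. (2021).
- **(b)** Cressie–Read with $k>2$.
- **(c)** CVaR with $0<\alpha<1$.

**Theorem 3.4.** In each case there is $c>0$, depending only on $\psi$, with the following property. Suppose

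$$\epsilon\le c\min\Big\{\frac{\Delta L}G,\ \frac{G^3}{\Delta L},\ \sqrt{\lambda L}\Big\},$$

where the last entry is omitted for CVaR. Then every deterministic algorithm that finds an $\epsilon$-stationary or $\epsilon$-nearly stationary point under Assumption 2.1 needs, on some instance, at least

$$c\,\frac{\Delta L}{\epsilon^2}\Big(1+\Big(\frac{G\epsilon}{L\mu_\epsilon}\Big)^{1/3}\Big)$$

passes. The weaker bound $c\Delta L/\epsilon^2$ holds for every $\psi$.

Since $\epsilon/\mu_\epsilon$ is proportional to $\epsilon^{4/k-1}$, the overhead stays bounded precisely when $k\le4$. Together with Theorem 3.6 below, this gives the following classification.

**Corollary 3.5.** Fix $\psi,\lambda,G,L,\Delta$. As $\epsilon\to0$, the deterministic pass complexity of finding an $\epsilon$-nearly stationary point is as follows.

| Divergence | Passes |
|---|---|
| $\chi^2$, KL, KL-regularized CVaR, smoothed CVaR | $\Theta(\epsilon^{-2})$ |
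| Cressie–Read, $1<k\le4$ | $\Theta(\epsilon^{-2})$ |
| Cressie–Read, $k>4$ | $\Theta(\epsilon^{-7/3+4/(3k)})$ |
| CVaR | $\Theta(\epsilon^{-7/3})$ |

### 3.3 Proof sketch of Theorems 3.2 and 3.4

For the upper bound, $n$ accepted trials recover half of the available model decrease, up to an error $O(Lr^2)$. Each rejected trial lowers $\|J-B\|_F^2$ by at least $\delta^2\asymp n^2L\mu$. By (4), an outer step raises this quantity by only $O(G\epsilon)$. The amortized cost of a step is therefore of order

$$n+\frac{G\epsilon}{n^2L\mu},$$

and balancing the two terms gives the cube root.

For the lower bound, put $m\asymp G/\epsilon$. A *stage* consists of $m$ non-convex links, each lengthened to about $n$ coordinates. The coordinates within a link are tied together by mean-zero fluctuations of the loss, which the adversary in (1) penalizes. One stage exhausts the Lipschitz budget, so slowly moving *clock* variables switch from one stage to the next. A switch uses as much of the gap $\Delta$ as a stage does. The main work is to show that switching creates no spurious stationary points.

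### 3.4 Dealing with the KL case

KL and the Cressie–Read functions with $1<k<2$ have no order in the sense of Definition 2.4. They are, however, strongly convex in a local norm determined by the current weights, and this norm also changes slowly.

**Theorem 3.6.** Suppose Assumption 2.1 holds for one of these divergences, and put $\kappa=1+G^2/(\lambda L)$. If $\epsilon\le\lambda L/(\kappa G)$, a point that is $\epsilon$-stationary can be found in

$$O\big(\Delta L\epsilon^{-2}+G\epsilon^{-1}+\sqrt\kappa\log2\kappa\big)$$

passes, and so can one that is $\epsilon$-nearly stationary.

## 4 Discussion

**Conclusion.** The curvature created by reweighting can be learned once and reused for many steps. For smooth conjugates this removes the penalty from the leading term of the pass complexity. For flatter penalties a polynomial overhead appears beyond Cressie–Read index four, and it reaches $\epsilon^{-1/3}$ at CVaR.

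**Limitations.** We count full passes, not samples or arithmetic. Algorithm 1 stores a low-rank operator and solves explicit convex subproblems exactly, and we have not tested it numerically. The lower bound does not cover randomized algorithms. Its constant depends on $\psi$, so we do not claim that the dependence on $M$ or $\alpha$ is optimal.

## A Proofs of the upper bounds

### A.1 Proof of Lemma 2.5

Let $g=\rho(u)-\langle w,u\rangle+R(w)\ge0$. For finite $k$, compare $w(u)$ with the midpoint of $w$ and $w(u)$. This gives

$$g\ge c_\psi\lambda\,\mathbb E|w-w(u)|^k\ge c_\psi\lambda\|w-w(u)\|^k.$$

Now use $g+\theta\ge g^{2/k}\theta^{1-2/k}$. For order $\infty$, feasible weights are non-negative and satisfy $\|w\|^2\le1/\alpha$. Hence $\|w-w(u)\|^2\le2/\alpha$. ∎

### A.2 Proof of Theorem 3.2

Fix an outer iteration. Put $\theta=Lr^2$ and $\Phi(s,w)=\langle w,u+Js\rangle-R(w)$. Let $(s^*,w^*)$ be a saddle point of $\Phi$ over $\|s\|\le r$, and define

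$$D=\Psi_x(0)-\Psi_x(s^*),\qquad e=\Psi_x(\bar s)-\Psi_x(s^*).$$

**Lemma A.1.** We have $e\le D/2+2\theta$.

*Proof.* Give pairs the norm $|(s,w)|^2=a\|s\|^2+b\|w\|^2$. Consider an accepted trial with center $z=(s,w)$, trial point $\tilde z$ and new center $z^+=(s^+,w^+)$. We have

$$B^*\tilde w+E^*w+ay=J^*\tilde w-a(s-s^+),$$
$$u+B\tilde s+Es-bq=u+J\tilde s+b(w-w^+).$$

For every feasible $z^\circ=(s^\circ,w^\circ)$, the optimality conditions of the trial therefore give

$$\Phi(\tilde s,\tilde w)-\Phi(s^\circ,\tilde w)\le a\langle s-s^+,\tilde s-s^\circ\rangle,$$
$$\Phi(\tilde s,w^\circ)-\Phi(\tilde s,\tilde w)\le b\langle w-w^+,\tilde w-w^\circ\rangle.$$

The right sides sum to $\frac12(|z-z^\circ|^2-|z^+-z^\circ|^2+|z^+-\tilde z|^2-|z-\tilde z|^2)$. Acceptance and $ab=\delta^2$ imply

$$|z^+-\tilde z|^2=\|E^*q\|^2/a+\|Ey\|^2/b\le b\|q\|^2+a\|y\|^2=|z-\tilde z|^2.$$

Rejected trials leave the center unchanged, so the inequalities telescope. Take $z^\circ=(s^*,w(u+J\bar s))$. Since $\Phi$ is affine in $s$ and $\Phi(s^*,\tilde w)\le\Psi_x(s^*)$,

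$$e\le\frac{ar^2+b\|w(u+J\bar s)-w(u)\|^2}{2n}.$$

For $\|s\|\le r$ we have $\Phi(s,w^*)\ge\Psi_x(s^*)$. Thus (3) yields

$$\mu\|w(u+Js)-w^*\|^2\le\Psi_x(s)-\Psi_x(s^*)+\theta.$$

Applying this at $s=0$ and $s=\bar s$ gives $e\le\theta/2+(e+D+2\theta)/3$, which implies the claim. ∎

**Lemma A.2.** The algorithm stops within $1+2\Delta/\theta$ outer iterations, and its output satisfies $\|x-\hat x\|\le12r$.

*Proof.* By (2), each iteration that does not stop lowers $\Psi$ by at least $\theta/2$. At termination $D-e<\theta$, so $D<6\theta$ by Lemma A.1. Put $h=\|x-\hat x\|$ and suppose $h>r$. The definition of $\hat x$, inequality (2) and convexity of $\Psi_x$ give

$$\tfrac L2h^2\le\Psi_x(0)-\Psi_x(\hat x-x)\le\tfrac hrD<6Lrh.$$

Hence $h<12r$. ∎

**Lemma A.3.** Suppose the operators used in successive outer iterations satisfy $\|J_t\|_F\le\Gamma$ and $\|J_{t+1}-J_t\|_F\le\nu$. Take $T_0=\lceil\Gamma/\nu\rceil$ and $n=\lceil(\Gamma\nu/(L\mu))^{1/3}\rceil$. Between two resets of $B$ there are at most

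$$15\Gamma^2/(n^2L\mu)\le15T_0n$$

rejections. Consequently $T$ outer iterations use $O((T+T_0)n)$ passes.

*Proof.* A rejection composes $E$ with the orthogonal projection onto $y^\perp$ on the right, or onto $q^\perp$ on the left. It lowers $\|E\|_F^2$ by $\|Ey\|^2/\|y\|^2$ or $\|E^*q\|^2/\|q\|^2$, which exceeds $\delta^2$.

After a reset, $\|E\|_F\le\Gamma$. Until the next reset, $\|E\|_F\le\Gamma+(T_0-1)\nu\le2\Gamma$. Each of the at most $T_0-1$ changes of $J$ therefore raises $\|E\|_F^2$ by at most $4\Gamma\nu$. The total decrease is at most $5\Gamma^2$, and $\delta^2=n^2L\mu/3$. Finally, $\Gamma^2/(L\mu)\le T_0n^3$. ∎

By (4), Lemma A.3 applies with $\Gamma=G$ and $\nu=Lr$. Theorem 3.2 follows from Lemma A.2 and $\mu(Lr^2)\ge48^{-2}\mu_\epsilon$. ∎

### A.3 Proof of Corollary 3.3

Here $\mu=\lambda/(4M)$, so Lemma A.3 gives the rank bound. Since $R$ is $\lambda/M$-strongly convex, $w(\cdot)$ is $M/\lambda$-Lipschitz. Writing $w_x=w(\ell(x))$,

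$$\|\nabla\Psi(x)-\nabla\Psi(y)\|\le L\|x-y\|+G\,\mathbb E|w_x-w_y|.\tag{5}$$

Hence $\Psi$ is $\kappa L$-smooth.

The output $x$ of Algorithm 1 satisfies $\|x-\hat x\|\le\epsilon/(4L)$ and $\|\nabla\Psi(\hat x)\|\le\epsilon/2$. The function $\Psi+L\|\cdot-x\|^2$ is $L$-strongly convex and $(\kappa+2)L$-smooth. Accelerated gradient descent (Nesterov, 2004) therefore finds $y$ with $\|y-\hat x\|\le\|x-\hat x\|/\kappa$ using $O(\sqrt\kappa\log2\kappa)$ gradients, at two passes each. Then $\|\nabla\Psi(y)\|\le3\epsilon/4$. ∎

### A.4 Proof of Theorem 3.6

Regard KL as $k=1$. Then $\psi''(t)=t^{k-2}\ge1/(1+t)$ and $(\psi^*)''\le1+(\psi^*)'$. The weights are $w(u)=(\psi^*)'((u-\eta(u))/\lambda)$, where $\eta(u)$ is determined by $\mathbb Ew(u)=1$. The map $\eta$ is monotone and commutes with adding constants, so it is 1-Lipschitz in the supremum norm. Therefore

$$\|\log(1+w(u))-\log(1+w(u'))\|_\infty\le2\|u-u'\|_\infty/\lambda.\tag{6}$$

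Keep $r=\epsilon/(48L)$, which is at most $\lambda/(2G)$. At the outer iterate $x$, put $\omega=1+w_x$, so that $\mathbb E\omega=2$. Run steps 2 and 3 with $(u,J,R)$ replaced by $(\sqrt\omega\,u,\sqrt\omega\,J,\tilde R)$, where

$$\tilde R(w')=R(\sqrt\omega\,w')\ \text{ if }1+\sqrt\omega\,w'\le3\omega\text{ pointwise},\qquad\tilde R(w')=+\infty\ \text{ otherwise}.$$

By (6), the added constraint does not change $\Psi_x(s)$ for $\|s\|\le r$. The function $\tilde R$ is $\lambda/3$-strongly convex, so (3) holds with $\mu=\lambda/6$. Lemmas A.1 and A.2 thus apply unchanged.

The rescaled Jacobians have Frobenius norm at most $2G$. By (6), consecutive ones differ by at most

$$\sqrt2Lr+\sqrt2G(e^{Gr/\lambda}-1)\le3\kappa Lr.$$

Lemma A.3 applies with $n=\lceil(36\kappa Gr/\lambda)^{1/3}\rceil=1$ and $T_0=O(G/\epsilon)$. This gives a nearly stationary point.

Integrating (6) along a segment gives $\mathbb E|w_x-w_y|\le4G\|x-y\|/\lambda$. By (5), $\Psi$ is $4\kappa L$-smooth, and we finish as in Section A.3. ∎

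## B Proof of Theorem 3.4

The notation here is independent of Algorithm 1. Constants $c,C$ depend only on $\psi$.

We first build a normalized instance with penalty $\lambda\ge1$. Put $\bar\mu=\lambda^{2/k}$, with $k=2$ in case (a) and $\bar\mu=1$ in case (c). Fix integers $m\ge m_0$ and $1\le S\le m^2$, where $m_0$ is a large constant, and let

$$n=\lfloor(m/\bar\mu)^{1/3}\rfloor.$$

### B.1 The construction

**Links.** If $n\ge1$, a link has coordinates $(a,y_1,\dots,y_{n-1},b)$. We call $a$ its entry and $b$ its exit. Put $y_0=a/\sqrt n$, $y_n=b/\sqrt n$ and $\beta=\sqrt{m/n}$. The link has the $n$ rows $\beta(y_{j-1}-y_j)$. Their common kernel is spanned by $(1,n^{-1/2},\dots,n^{-1/2},1)$, which has squared norm at most 3. If $n=0$, a link is a single coordinate $a=b$ with no rows and kernel vector $(1)$, and we put $\beta=0$.

A stage $x\in\mathbb R^{m(n+1)}$ consists of $m$ links. Let $A$ be the matrix of all their rows. Then

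$$\|A\|\le2\beta,\qquad|a_i-b_i|\le\frac{\|Ax\|}{\sqrt{\bar\mu}},\qquad\operatorname{dist}(x,\ker A)\le\frac{\sqrt2\,\|Ax\|}{\sqrt{\bar\mu}}.\tag{7}$$

To check the last two bounds, suppose the rows of a link take values $h\in\mathbb R^n$. Then $|y_j-y_0|\le\sqrt n\|h\|/\beta$ for all $j$. Subtract $a$ times the kernel vector and use $n/\beta\le\bar\mu^{-1/2}$.

**The stage function.** Fix a smooth non-decreasing $\sigma$ that equals 0 on $(-\infty,\frac14]$ and 1 on $[\frac12,\infty)$. Define

$$\gamma(a)=\int_0^{-a}\sigma(\tau)\,d\tau,\qquad\varphi(a)=\int_{-\infty}^a\big(1-\sigma(|\tau|/4)\big)\,d\tau.$$

With the conventions $b_0=1$ and $a_{m+1}=t$, set

$$f(x,t)=\sum_{i=1}^m\gamma(a_i)-\sum_{i=1}^{m+1}\sigma(b_{i-1})\varphi(a_i).$$

Every partial derivative of $f$ is non-positive, and it vanishes when its own coordinate is at least 2. Also

$$f\ge-4(m+1),\quad|f|\le C(m+\sqrt m\|x\|),\quad\|\nabla f\|\le C\sqrt m,\quad\|\nabla^2f\|\le C.$$

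**Clocks and gates.** The full variable is

$$z=(x_0,t_1,x_1,\dots,x_{S-1},t_S)\in\mathbb R^{d_0},\qquad d_0=S(m(n+1)+1).$$

Let $W=Km$, where the constant $K\ge2$ is chosen in Lemma B.3. Define

$$U(t)=\gamma(t)-\int_0^t\sigma(\tau)(1-\sigma(\tau-W))\,d\tau.$$

Then $U\ge-W-1$ and $-1\le U'\le0$, with $U'=-1$ on $(-\infty,-\frac12]\cup[\frac12,W]$. Put $\vartheta_0=\pi/2$ and $\vartheta_r=\frac\pi2\sigma(t_r/W)$ for $r\ge1$. The gates

$$g_s=\sin^2\vartheta_s\prod_{r>s}\cos^2\vartheta_r\qquad(0\le s\le S)$$

are non-negative and sum to one.

**Confinement.** Let $\chi(x)=1-\sigma(\|x\|/m)$. Let $D$ be the distance from $z$ to the set $\{\max_s\|x_s\|\le12\sqrt m\}$. Put $V=D^2/2$ if $D\le m$, and $V=mD-m^2/2$ otherwise. Then $V$ is 1-smooth and $\|\nabla V\|=\min\{D,m\}$. Moreover $\nabla_{x_s}V=\nu_sx_s$ with $\nu_s\ge0$, and $\nu_s=0$ when $\|x_s\|\le12\sqrt m$.

**The losses.** Let $\zeta_j\in[-1,1]$ be 10-wise independent random variables with $\mathbb E\zeta_j=0$ and $\mathbb E\zeta_j^2\ge\frac12$. Let $\iota\in\{0,1\}$ be a fair coin independent of them.

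In cases (a) and (c), put $w_0=1$ and $u_0=0$. In case (b), put $w_0=\bar\mu^{-1/2}$ if $\iota=1$, put $w_0=2-\bar\mu^{-1/2}$ otherwise, and let $u_0=\lambda\psi'(w_0)$. In every case $w_0$ is a maximizer for $u_0$. Define

$$F(z)=V(z)+\sum_{r=1}^SU(t_r)+\sum_{s<S}g_s\,\chi(x_s)f(x_s,t_{s+1}),\qquad H(z)=\big(g_s\,\chi(x_s)Ax_s\big)_{s<S},$$

$$\ell(z;\xi)=u_0(\xi)+F(z)+\sum_j\zeta_j(\xi)H_j(z).$$

A row involving coordinates $j$ and $j+1$ of $z$ is given the index $j$. For all other $j\le d_0$ we set $H_j=0$.

### B.2 Properties of the instance

**Lemma B.1.** Let $Y=\sum_j\zeta_jh_j$ for a deterministic vector $h$. Let $w$ be a maximizer for $u_0+Y$, and put $p=\mathbb E[w\zeta]$. There is $c_1>0$, depending only on $\psi$, such that

$$\langle p,h\rangle\ge\rho(u_0+Y)-\rho(u_0)\ge c_1\min\Big\{\frac{\|h\|}{\sqrt{\bar\mu}},\frac{\|h\|^2}{\bar\mu}\Big\},\tag{8}$$

$$\|p\|\le C(1+\|h\|/\bar\mu)^{1/5}.\tag{9}$$

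*Proof.* The first ten moments of $Y$ are the same as under full independence. Thus $\frac12\|h\|^2\le\mathbb EY^2\le\|h\|^2$ and, by Hoeffding's inequality, $\mathbb EY^{10}\le C\|h\|^{10}$. Hölder's inequality then gives $\mathbb E|Y|\ge c\|h\|$.

The first inequality in (8) holds because $w$ is feasible in the definition of $\rho(u_0)$. For the second, take $q=\iota(\operatorname{sign}Y-\mathbb E\operatorname{sign}Y)$. Then

$$\mathbb Eq=0,\qquad|q|\le2,\qquad\langle q,Y\rangle=\tfrac12\mathbb E|Y|,\qquad\langle w_0,Y\rangle=0.$$

For $0\le\tau\le c/\sqrt{\bar\mu}$ we have

$$R(w_0+\tau q)-R(w_0)-\tau\langle u_0,q\rangle\le C\bar\mu\tau^2.$$

In case (a) this is the hypothesis on $\psi$, and in case (c) the left side is zero. In case (b), the weights that change stay in $[0,2\lambda^{-1/k}]$, where $\lambda\psi''\le C\bar\mu$.

Testing $\rho(u_0+Y)$ with $w_0+\tau q$ now gives $\rho(u_0+Y)-\rho(u_0)\ge c\tau\|h\|-C\bar\mu\tau^2$. Optimizing over the allowed $\tau$ proves (8).

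Next, (3) with $\theta=1$ and the optimality of $w$ give

$$c\bar\mu\|w-w_0\|^2\le1+\langle w-w_0,Y\rangle.$$

Hence $\|w\|\le C(1+\|h\|/\bar\mu)$. Since $\|w\|_{L^1}=1$, interpolation gives $\|w\|_{L^{10/9}}\le\|w\|^{1/5}$. For any unit vector $e$,

$$\langle p,e\rangle\le\|w\|_{L^{10/9}}\|\langle\zeta,e\rangle\|_{L^{10}}\le C\|w\|^{1/5},$$

which proves (9). ∎

**Lemma B.2.** There is a constant $C_0\ge1$ such that every $\ell(\cdot;\xi)$ is $C_0m$-Lipschitz and $C_0$-smooth, and $\Psi(0)-\inf\Psi\le C_0Sm$.

*Proof.* Consider the unit vector $\Theta=\bigotimes_{r=1}^S(\cos\vartheta_r,\sin\vartheta_r)$, indexed by subsets of $\{1,\dots,S\}$. The gate $g_s$ is the sum of its squared entries over subsets with largest element $s$, the empty set corresponding to $s=0$.

Differentiating distinct sets of factors once produces orthonormal vectors. So the first and second derivatives of $\Theta$ along a unit direction in $\vartheta$ have norms at most 1 and 2. By Cauchy–Schwarz and the chain rule, along any unit direction in $z$,

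$$\sum_s|g_s'|\le C/W,\qquad\sum_s|g_s''|\le C/W^2.\tag{10}$$

Let $\zeta^{(s)}$ collect the variables $\zeta_j$ of stage $s$. Then $\|A^\top\zeta^{(s)}\|\le2\beta\sqrt{mn}\le2m$. Therefore the function

$$\chi(x_s)\big(f(x_s,t_{s+1})+\langle\zeta^{(s)},Ax_s\rangle\big)$$

has value, gradient and Hessian bounded by $Cm^2$, $Cm$ and $C$. By (10), the gated sum of these functions is $Cm$-Lipschitz and $C$-smooth. The same holds for $V$, and for $\sum_rU(t_r)$ because $\sqrt S\le m$.

Finally, (8) gives $\Psi\ge F+\rho(u_0)$, with equality at 0. We have $F(0)\le0$ and $F\ge-S(W+1)-4(m+1)$. ∎

**Lemma B.3.** The constants $K$, $m_0$ and $\epsilon_0>0$ can be chosen so that every subgradient of $\Psi$ at a point with $t_S\le1$ has norm greater than $\epsilon_0$.

*Proof.* Take $\epsilon_0=\min\{\frac1{16},\frac{c_1}{34}\}$, and suppose a subgradient $v$ has $\|v\|\le\epsilon_0$. It is the gradient of $F+\langle p,H\rangle$, with $p$ as in Lemma B.1 held fixed. Let $p_s$ be the part of $p$ belonging to stage $s$.

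*Step 1: all stages are bounded.* Put $X=\min\{\sqrt m,\max_s\|x_s\|/\sqrt m\}$. Because of the cutoff $\chi$, we have $\|H\|\le2\beta\sqrt mX$. If $n\ge1$, then $m/\bar\mu\le8n^3$, so $\|H\|/\bar\mu\le16n^{5/2}X$. By (9),

$$\beta\|p\|\le C\sqrt m(1+X)^{1/5},$$

and this also holds if $n=0$. The gradient of $\chi(x_s)(f+\langle p_s,Ax_s\rangle)$ in $x_s$ has norm at most $C(\sqrt m+\beta\|p\|)$. Since the gates sum to one,

$$(X-12)\sqrt m\le\|\nabla V\|\le\epsilon_0+C\sqrt m(1+X)^{1/5}.$$

Thus $X\le C_1$, where $C_1$ does not depend on $K$. Take $m_0>16C_1^2$. Then $\|x_s\|\le C_1\sqrt m<m/4$ for every $s$. In particular, all cutoffs equal 1 near $z$, and $\beta\|p\|\le C\sqrt m$.

*Step 2: exactly one gate is open.* We have

$$v_{t_r}=U'(t_r)+g_{r-1}\,\partial_tf(x_{r-1},t_r)+\sum_{s<S}\partial_{t_r}g_s\cdot\big(f(x_s,t_{s+1})+\langle p_s,Ax_s\rangle\big).\tag{11}$$

By Step 1 and (10), the last sum has absolute value at most $Cm/W$. Choose $K$ so that this is at most $\frac12$. The first two terms are non-positive, so $U'(t_r)\ne-1$. Hence every clock satisfies $|t_r|<\frac12$ or $t_r>W$.

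Let $s$ be the last index with $t_s>W$, or $s=0$ if there is none. Then $s<S$, $g_s=1$, all other gates vanish, and $|t_{s+1}|<\frac12$.

*Step 3: each exit is close to its entry.* Write $x=x_s$, $\nabla f=\nabla_xf(x_s,t_{s+1})$ and $\Lambda=\nu_s\|x\|$. Then

$$v_{x_s}=\nabla f+A^\top p_s+\nu_sx.\tag{12}$$

Let $e_1,\dots,e_m$ be the kernel vectors of the links. The function $f$ depends on $x$ only through entries and exits, and its partial derivatives have a common sign. Therefore

$$\|\nabla f\|^2\le\sum_i\langle\nabla f,e_i\rangle^2=\sum_i\langle v_{x_s}-\nu_sx,e_i\rangle^2\le3(\epsilon_0+\Lambda)^2.$$

Since the partial derivatives are non-positive and vanish at coordinates above 2,

$$-\langle\nabla f,x\rangle\le2\|\nabla f\|_1\le6\sqrt m(\epsilon_0+\Lambda).$$

Pair (12) with $x$ and use $\langle p_s,Ax\rangle\ge0$ from (8). This gives

$$\Lambda\|x\|\le\epsilon_0\|x\|+6\sqrt m(\epsilon_0+\Lambda).$$

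If $\Lambda>0$, then $\|x\|\ge12\sqrt m$. So in all cases $\Lambda\le3\epsilon_0$, and hence $\|\nabla f\|\le8\epsilon_0$ and $\|A^\top p_s\|\le12\epsilon_0$.

Put $Z=\|Ax\|/\sqrt{\bar\mu}$. By (7) and (8),

$$c_1\min\{Z,Z^2\}\le\langle A^\top p_s,x\rangle\le12\epsilon_0\operatorname{dist}(x,\ker A)\le17\epsilon_0Z.$$

Thus $Z\le\frac12$, and $|a_i-b_i|\le\frac12$ for every link.

*Step 4: the next clock has a large derivative.* If $b_{i-1}\ge\frac12$ and $a_i\le1$, then $\partial_{a_i}f\le\gamma'(a_i)-\varphi'(a_i)\le-1$. This contradicts $\|\nabla f\|\le8\epsilon_0$. Starting from $b_0=1$, induction therefore gives $a_i>1$ and $b_i\ge\frac12$ for all $i\le m$. It follows that $\partial_tf(x_s,t_{s+1})=-1$. By (11), $v_{t_{s+1}}\le-\frac12$, a contradiction. ∎

### B.3 The resisting oracle

The instance has the following chain property. If $z_j=0$ for all $j\ge i$, then:

1. $\nabla F(z)$, and $\nabla H_j(z)$ for $j<i$, are supported in $\{1,\dots,i\}$.
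2. For $j\ge i$, we have $H_j(z)=0$, and $\nabla H_j(z)$ is supported in $\{j,j+1\}$.

Indeed, the partial derivatives of $V$, $U$, $\chi$ and the gates vanish at zero coordinates. A partial derivative of $f$ at a zero coordinate is non-zero only if the preceding coordinate is non-zero, or if that coordinate is the first entry of a stage $s$. In the latter case it is multiplied by $g_s$, which vanishes unless $s=0$ or $t_s\ne0$. The claims about $H_j$ follow from the product rule.

**Lemma B.4.** There is a fixed finite probability space with the following property. For every deterministic algorithm making fewer than $d_0$ passes, one can choose the $\zeta_j$ and a matrix $O\in\mathbb R^{3d_0\times d_0}$ with orthonormal columns so that, on the losses $\ell(O^\top x;\xi)$, the output satisfies $(O^\top x)_{d_0}=0$.

*Proof.* Fix a prime $N_0\ge2(d_0+1)$. Let $\xi=(\iota,Q)$, where $Q$ is a uniformly random polynomial of degree at most 9 over $\mathbb F_{N_0}$. The values $Q(1),\dots,Q(d_0)$ are uniform and 10-wise independent.

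Pad the run to $d_0$ queries $(x^i,v^i,q^i)$, with $x^{d_0}$ equal to the output. On receiving query $i$, make two choices.

- Choose the column $o_i$ orthogonal to the earlier columns and to $x^1,v^1,\dots,x^i,v^i$.
- Choose $\zeta_i=h_i(Q(i))$ orthogonal to $1,q^1,\dots,q^i$, with $h_i\in[-1,1]^{N_0}$. These are at most $d_0+1$ homogeneous linear equations. Take a vertex of the resulting polytope. At least half of its entries are $\pm1$, so $\mathbb E\zeta_i^2\ge\frac12$.

Whatever is chosen later, $O^\top x^i$ and $O^\top v^i$ vanish from coordinate $i$ onward. By the chain property, the losses and their directional derivatives involve only $\zeta_1,\dots,\zeta_{i-1}$. The backward answer is

$$O\Big((\mathbb Eq^i)\nabla F+\sum_j\mathbb E[q^i\zeta_j]\,\nabla H_j\Big).$$

Its terms with $j\ge i$ vanish, and the remaining terms involve only $o_1,\dots,o_i$. Thus each answer is determined when the query is made and agrees with the final instance. The last column is orthogonal to the output. ∎

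### B.4 Rescaling

Return to the parameters of Theorem 3.4, and set

$$r_0=\frac{2C_0\epsilon}{\epsilon_0L},\qquad a_0=\frac{Lr_0^2}{C_0},\qquad m=\Big\lfloor\frac{\epsilon_0G}{2C_0\epsilon}\Big\rfloor,\qquad S=\Big\lfloor\frac\Delta{C_0ma_0}\Big\rfloor.$$

Build the normalized instance with penalty $\lambda/a_0$, and use the losses $a_0\,\ell(O^\top x/r_0;\xi)$ with penalty $\lambda$.

The hypothesis on $\epsilon$ implies $\epsilon\le cG$, by taking the geometric mean of its first two entries. For small enough $c$, it therefore ensures $m\ge m_0$, $1\le S\le m^2$ and $\lambda/a_0\ge1$. The penalty is irrelevant for CVaR. By Lemma B.2, Assumption 2.1 holds.

Subgradients are multiplied by $a_0/r_0=2\epsilon/\epsilon_0$. Suppose the algorithm makes fewer than $d_0$ passes. By Lemmas B.3 and B.4, every subgradient at a point within distance $r_0\ge\epsilon/(2L)$ of its output has norm greater than $2\epsilon$. The output is therefore neither $\epsilon$-stationary nor $\epsilon$-nearly stationary.

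Finally, $Sm\asymp\Delta L/\epsilon^2$ and $\bar\mu\asymp L\mu_\epsilon/\epsilon^2$, so $m/\bar\mu\asymp G\epsilon/(L\mu_\epsilon)$. Hence

$$d_0\ge Sm(n+1)\ge c\,\frac{\Delta L}{\epsilon^2}\Big(1+\Big(\frac{G\epsilon}{L\mu_\epsilon}\Big)^{1/3}\Big).$$

For an arbitrary $\psi$, use the construction with $n=0$ and $u_0=0$. Then the loss does not depend on $\xi$, we have $\Psi=F$, and Lemma B.1 is not needed. This gives the bound $c\Delta L/\epsilon^2$. ∎
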